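# Side Information Need Not Be Random: Exact Matching of Sparse Correlated Random Graphs from Adversarial Labels, Seeds and Imperfect Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for graph matching with side information usually assume that the side information is drawn before the edges. In practice it is often computed from them. We remove this assumption for two graphs sampled from an Erdős–Rényi graph with any constant probability $s>0$, when their intersection has average degree at least $(1+\varepsilon)\log n$ and each has average degree at most $n^{1/10}$. The side information labels vertices of both graphs, and it may be chosen by an adversary who sees the graphs and the true matching. Suppose that $N$ vertex pairs share a label and that $m$ of them are true. We give a polynomial-time algorithm that recovers the whole matching with high probability whenever $m^2/N\ge C_\varepsilon s^{-2}\log(2/s)\,(n/m)^{\varepsilon}$.

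In this regime, therefore, every balanced partition of the users into a large enough constant number of communities suffices. So does every set of $n^{\varepsilon}$ seeds, and every imperfect matching with $n^{1/2+\varepsilon}$ correct pairs. In particular, an efficient algorithm that matches $n^{1/2+\varepsilon}$ users can be made to match all of them.

## 1 Introduction

Graph matching asks for the hidden correspondence between the vertices of two correlated graphs. It is the standard model of network deanonymization: one graph carries identities, the other carries private data, and a correct matching joins the two.

An attacker rarely has only the graphs. Singhal, Cullina and Kiyavash [21] asked how much is gained from three kinds of side information: seeds, community labels and an imperfect matching. Their analysis assumes that the labels are fixed before the edges are drawn, and that the imperfect matching is independent of the algorithm that corrects it. Their experiments do not satisfy these assumptions. On real networks the labels come from running the Louvain method on the underlying graph, and the imperfect matching is computed from the two graphs being matched. They leave the origin of the side information as a direction for research.

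This dependence matters. A partition computed from the graph distorts the numbers of edges between its classes, and those numbers are what a matching algorithm uses. The errors of a heuristic tend to be the false pairs that look most plausible. A publisher may even choose the labels so as to mislead an attacker. We therefore ask which property of side information makes it useful, whatever its origin.

**Contributions.** We show that one ratio is enough. The parent graph is $G(n,p)$, and each observed graph keeps its edges with a constant probability $s>0$. We assume $nps^2\ge(1+\varepsilon)\log n$, just above the threshold for exact recovery without side information, and $nps\le n^{1/10}$.

The side information assigns labels to vertices of both graphs, in any way. Let $N$ be the number of pairs with equal labels and $m$ the number of true pairs among them. Theorem 1 gives exact recovery in polynomial time whenever

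$$\frac{m^2}{N}\ \ge\ C\,\frac{\log(2/s)}{s^2}\Big(\frac nm\Big)^{\varepsilon}, \tag{1}$$

where $C$ depends only on $\varepsilon$. We call $m^2/N$ the *strength* of the side information. Giving every vertex the same label has strength 1. Condition (1) specializes as follows.

| Side information, chosen in any way | Sufficient condition |
|---|---|
| Community labels, classes of size at most $n/K$ | $K\ge Cs^{-2}\log(2/s)$ |
| The same, but agreeing on only $\beta n$ users | $\beta^{2+\varepsilon}K\ge Cs^{-2}\log(2/s)$ |
| An imperfect matching | $n^{1/2+\varepsilon}$ correct pairs |
| Correct seeds | $n^{\varepsilon}$ seeds |

At logarithmic degree, no polynomial-time algorithm without side information is known when $s^2$ is below Otter's constant $0.338\ldots$. The first row shows that a bounded number of bits per user, from any source, removes this obstacle for every $s$. For imperfect matchings at that degree, the guarantee of [26] needs independent errors and order $n/\log n$ correct pairs.

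The proof rests on making the adversary an ally of the analysis. We show that one round of comparing community degree vectors strengthens *all* sufficiently strong labelings at once. Its output is again a labeling, so the round can be repeated on the same edges, with no need to track how the new labels depend on them.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the algorithm and its analysis. Section 5 gives consequences and a limitation of local tests. Section 6 concludes. We report no experiments.

## 2 Literature Review

Pedarsani and Grossglauser [20] introduced the correlated Erdős–Rényi model. Cullina and Kiyavash [4] and Wu, Xu and Yu [23] determined its exact recovery threshold, which is $nps^2=(1+o(1))\log n$ for $p\to0$. Mao, Wu, Xu and Yu [18] gave a polynomial-time algorithm above Otter's threshold, and Cheng, Wang and Ying [3] gave a near-quadratic one. Below that threshold, local tests on trees fail [12], and there is low-degree evidence of hardness in sparse graphs [7]. For polynomial degrees, Ding and Li [8] handle every constant correlation. They repeatedly turn weakly correlated vertex features into more such features. Our amplification shares this idea, but their analysis conditions on the history of the iteration and does not treat adversarial inputs.

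Yartseva and Grossglauser [25] analyzed percolation from seeds. Mossel and Xu [19] showed that $n^\varepsilon$ random correct seeds suffice in sparse graphs, and Section 4.3 uses their idea of large neighborhoods. Kazemi et al. [14], Lubars and Srikant [16] and Yu, Xu and Lin [26] allowed incorrect seeds that are generated independently of the graphs. The last of these works reaches order $\sqrt{n\log n}$ correct seeds at certain polynomial degrees.

Yu, Xu and Lin also point out that the guarantees for adversarial errors [1, 9] need almost all pairs to be correct. Mao, Rudelson and Tikhomirov [17] allow a small constant fraction of errors. The $k$-core argument of Cullina et al. [5] copes with any constant fraction of correct pairs, and we use it as our last step. We know of no earlier guarantee for an adversarial imperfect matching with $n^{1-\Omega(1)}$ correct pairs.

For community labels, [21] matches community degree vectors when there are polynomially many communities. Yang, Shin and Chung [24] use known communities when the correlation is close to one. Chai and Rácz [2] treat two communities above Otter's threshold, and Wang, Wang and Wang [22] use vertex attributes to handle small correlations. In each case the labels or attributes are part of a generative model. Our way of avoiding such a model, by a union bound over short descriptions, is familiar from adaptive data analysis [10].

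## 3 The Graph Matching Problem

### 3.1 Generating Correlated Graphs

Let $G\sim G(n,p)$. The graphs $G_1$ and $G_2$ each keep every edge of $G$ independently with probability $s$. The vertices of $G_2$ are then renamed by a uniformly random bijection $\pi$. A pair $(u,u')\in V(G_1)\times V(G_2)$ is *true* if $u'=\pi(u)$, and *false* otherwise.

Put $q=ps$ and $d=nq$. Throughout, $s\in(0,1]$ and $\varepsilon\in(0,1/2]$ are constants, $n$ is large, and

$$ds\ge(1+\varepsilon)\log n,\qquad d\le n^{1/10}. \tag{2}$$

In the analysis we condition on $\pi$ and identify $u$ with $\pi(u)$. The adjacency matrices are $A$ and $B$. The pairs $(A_{uv},B_{uv})$, $u<v$, are then independent, and the intersection graph $G_\cap$ is $G(n,qs)$.

### 3.2 Modeling the Attacker

The attacker knows $G_1,G_2$ and the parameters $p,s,\varepsilon$. The attacker also receives two partial maps, $a$ on $V(G_1)$ and $b$ on $V(G_2)$, into a common set of labels. We set

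$$N=|\{(u,u'):a(u)=b(u')\}|,\qquad m=|\{u:a(u)=b(\pi(u))\}|,$$

where unlabeled vertices are never counted. The attacker is not told $m$.

The maps $a,b$ may depend in any way on $G,G_1,G_2$ and $\pi$, but not on the attacker's coin tosses. At most $n$ labels occur in both graphs, and the others can be erased. So we may assume that there are at most $(n+1)^{2n}$ possible inputs $(a,b)$.

Community labels are the case $a=b\circ\pi$. A set of seeds or an imperfect matching is represented by giving each of its pairs a label of its own.

## 4 Graph Matching Algorithms with Side Information

The algorithm works with lists of candidate pairs. It first builds a list that contains a constant fraction of the true pairs and offers each vertex at most $n/d^2$ partners (Sections 4.2 and 4.3). It then turns this list into the full matching (Section 4.4).

### 4.1 Lists and Uniform Estimates

A *list* is a set $R\subseteq V(G_1)\times V(G_2)$, which we also view as a 0/1 matrix. Its *trace* $\operatorname{tr}R$ is the number of true pairs in it. Its *width* is the largest number of pairs in a row or column. We call $R$ a *$(\beta,\Lambda)$-list* if

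$$\operatorname{tr}R\ge\beta n,\qquad |R|\le\beta^2n^2/\Lambda,\qquad \operatorname{width}(R)\le\beta n/\Lambda .$$

Suppose $\operatorname{tr}R\ge m_0$ and $|R|\le N_0$. To *prune* $R$, delete every row and column with more than $4N_0/m_0$ pairs. At most $m_0/4$ rows and $m_0/4$ columns are deleted. Hence

$$\text{the pruned list is an }\Big(\frac{m_0}{2n},\frac{m_0^2}{8N_0}\Big)\text{-list.} \tag{3}$$

Let $\eta=1/200$. The attacker independently assigns each vertex of each graph to a *layer*: *inner* with probability $\eta$, *reserved* with probability $\eta$, and ordinary otherwise. Let $I,U$ be the inner and reserved vertices of $G_1$, and $I',U'$ those of $G_2$. Write $\bar U,\bar U'$ for the complements, and $W=U\cap U'$.

With high probability, each of $I,I',U,U'$ has size at most $3\eta n/2$, and $|W|\ge\eta^2n/2$. We fix such layers, except in Lemma 5.

**Lemma 1.** *Let $x_*=\varepsilon n/(8ds)$ and fix $\alpha>0$. There is $c_\varepsilon>0$ such that the following hold with high probability.*

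1. *All degrees in $G_1$ and $G_2$ are at most $5d$.*
2. *Every set $X$ with $|X|\le x_*$ has at least $c_\varepsilon ds|X|$ neighbors outside $X$ in $G_\cap$.*
3. *If $x_*\le|X|\le(1-\alpha)n$, more than $20|X|$ edges of $G_\cap$ leave $X$. If $|X|\ge\alpha n$, then $X$ spans more than $20|X|$ edges of $G_\cap$.*

*Proof.* Part 1 is the Chernoff bound with $d\ge\log n$.

In part 2, the number of neighbors is binomial with mean $\mu\ge(1-\varepsilon/4)ds|X|$. For a small enough constant $c$, it is below $c\mu$ with probability at most $e^{-(1-\varepsilon/4)\mu}\le n^{-(1+\varepsilon/4)|X|}$. A union bound over $X$ applies.

In part 3, the cut has mean at least $\alpha ds|X|$. It is below half of this with probability at most $e^{-\alpha ds|X|/8}$, and there are at most $(en/x_*)^{|X|}=e^{O(|X|\log ds)}$ sets of that size. For the last claim the mean is $\omega(n)$, and there are at most $2^n$ sets. ∎

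A *check* assigns to each vertex $u$ an event determined by the variables $(A_{uv},B_{uv})_v$.

**Lemma 2.** *Let $H\ge1$ and $\delta\in(0,1)$. Consider at most $e^{Hn}$ checks, all of whose events have probability at most $e^{-6H/\delta}$. With probability at least $1-e^{-n}$, fewer than $\delta n$ events occur in each check.*

*Proof.* Finner's inequality [11] states that $\mathbb E\prod F_i\le\prod(\mathbb EF_i^2)^{1/2}$ for nonnegative functions of independent variables, provided that each variable enters at most two of the functions. So any $\lceil\delta n\rceil$ given events of a check all occur with probability at most $e^{-3Hn}$. There are at most $2^ne^{Hn}$ choices. ∎

### 4.2 Amplifying Labels with Community Degree Vectors

Let $\bar A_u$ and $\bar B_u$ be the $u$-th rows of $A$ and $B$, with $q$ subtracted from every entry. For a $(\beta,\Lambda)$-list $R$, define

$$M_R(x,y)=\frac1d\sum_{(v,v')\in R}x_vy_{v'},\qquad \theta=\frac{s\beta}8,\qquad \Gamma=\min\{s^2\Lambda,\sqrt{s\beta d}\}.$$

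The *score* of a pair is $M(u,u')=M_R(\bar A_u,\bar B_{u'})$. When $R$ consists of the pairs with equal labels, this is the inner product of the centered community degree vectors.

Let $(x,y)$ have independent coordinates $(x_v,y_v)$, each distributed as $(A_{12}-q,B_{12}-q)$. The pair $(\bar A_u,\bar B_u)$ is distributed as $(x,y)$ conditioned on $x_u=y_u=-q$. That event has probability at least $1/2$. So probability bounds for $(x,y)$ hold for actual rows up to a factor 2.

**Lemma 3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\gamma=C_0e^{-c_0\Gamma}$, and let $y'$ be a copy of $y$ independent of $x$. Then*

$$P(M_R(x,y')\ge\theta)\le\gamma,\qquad P(M_R(x,y)<2\theta)\le\gamma .$$

*Proof.* We use [13, Theorem 3.3]. Let $X_i,Y_j$ be independent, and let $h_{ij}$ be bounded kernels that are centered in each argument. Then, for an absolute constant $L$,

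$$P\Big(\Big|\sum_{i,j}h_{ij}(X_i,Y_j)\Big|\ge t\Big)\le L\exp\Big(-\frac1L\min\Big\{\frac{t^2}{\kappa_1^2},\frac t{\kappa_2},\Big(\frac t{\kappa_3}\Big)^{2/3},\Big(\frac t{\kappa_4}\Big)^{1/2}\Big\}\Big).$$

The four parameters are:

- $\kappa_1^2=\sum\mathbb Eh_{ij}^2$;
- $\kappa_2$, the supremum of $\sum\mathbb E[h_{ij}f_i(X_i)g_j(Y_j)]$ over $\sum\mathbb Ef_i^2\le1$ and $\sum\mathbb Eg_j^2\le1$;
- $\kappa_3^2$, the largest value of $\sum_i\mathbb Eh_{ij}(X_i,z)^2$ or $\sum_j\mathbb Eh_{ij}(z,Y_j)^2$;
- $\kappa_4=\max\|h_{ij}\|_\infty$.

Take $h_{vv'}=R_{vv'}x_vy'_{v'}$. The operator norm of $R$ is at most its width, so

$$\kappa_1^2\le\beta^2d^2/\Lambda,\qquad \kappa_2\le\beta d/\Lambda,\qquad \kappa_3^2\le\beta d/\Lambda,\qquad \kappa_4\le1 .$$

Let $t$ be a constant multiple of $s\beta d$. Up to constants, the four terms in the minimum are at least $s^2\Lambda$, $s\Lambda$, $(s^2\Lambda\cdot\beta d)^{1/3}$ and $\sqrt{s\beta d}$. Each is at least $\Gamma$, which proves the first bound.

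For the second bound, split $dM_R(x,y)$ into terms with $v=v'$ and terms with $v\ne v'$. There are $\operatorname{tr}R$ terms of the first kind. They are independent and bounded, with mean at least $qs/2$ and variance at most $2qs$. By Bernstein's inequality their sum is at least $3s\beta d/8$, except with probability $e^{-\Omega(s\beta d)}$.

For the other terms, the decoupling theorem of [6] bounds the tail of a sum $\sum_{i\ne j}f_{ij}(Z_i,Z_j)$ by the tail of its decoupled version, up to absolute constants in the probability and the threshold. The calculation above then shows that their sum is at least $-s\beta d/8$, except with probability $O(e^{-\Omega(\Gamma)})$. Adding the two parts gives $M_R(x,y)\ge s\beta/4=2\theta$. ∎

The next lemma makes these estimates uniform over a large family of lists. An adversary can spoil a small fraction of the vertices, but outside them the number of high scores drops exponentially in $\Gamma$.

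**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $J$ be a fixed set with $|J|\le3\eta n$. Let $\mathcal R$ be a family of at most $e^{Hn}$ $(\beta,\Lambda)$-lists, with $H\ge1$, that depends on the graphs only through vertex pairs inside $J$. Suppose*

$$1\le\Lambda'\le d^2,\qquad \Gamma\ge C_1(H+\log\Lambda').$$

*Outside an event of probability $3e^{-n}$ and the failure of Lemma 1(1), every $R\in\mathcal R$ has a set $Z$ with $|Z|\le8\eta n$ such that:*

1. *$M(u,u)\ge2\theta$ for all $u\notin Z$;*
2. *the list $\{(u,u'):u,u'\notin Z,\ M(u,u')\ge\theta\}$ has width at most $n/(12\Lambda')$.*

*Proof.* Condition on the pairs inside $J$. This fixes $\mathcal R$ and does not affect the rows of vertices outside $J$. All checks below concern only those vertices.

Call a fixed vector $z$ *tame on the right* for $R$ if $P(M_R(x,z)\ge\theta)\le\sqrt\gamma$. Define *tame on the left* symmetrically. By Lemma 3 and Markov's inequality, $y$ fails to be tame on the right with probability at most $\sqrt\gamma$, and similarly for $x$.

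Consider the event that $M(u,u)<2\theta$, or $\bar B_u$ is not tame on the right, or $\bar A_u$ is not tame on the left. Its probability is at most $6\sqrt\gamma$. For large $C_1$, Lemma 2 shows that for every $R\in\mathcal R$ it occurs at fewer than $\eta n$ vertices outside $J$. Let $Z_0$ consist of these vertices and $J$.

Call a row $u\notin J$ *heavy* if $M(u,u')\ge\theta$ for more than $n/(12\Lambda')$ vertices $u'\notin Z_0$. Suppose that $2\eta n$ rows are heavy. Sample $\ell=\lceil12\Lambda'\rceil$ vertices uniformly and independently. For each heavy row, the sample contains one of its partners $u'\notin Z_0$ with probability greater than $1/2$. Hence there is a set $P$ of at most $\ell$ vectors such that

- each $z\in P$ is tame on the right and has at most $5d$ positive entries;
- at least $\eta n$ rows $u\notin J$ satisfy $\max_{z\in P}M_R(\bar A_u,z)\ge\theta$.

For fixed $R$ and a fixed set $P$ of tame vectors, the last event has probability at most $2\ell\sqrt\gamma$ at each $u$. The number of possible sets $P$ is $\exp(O(d^3\log n))\le e^n$, by (2). For large $C_1$, Lemma 2 with $H+1$ in place of $H$ rules out all pairs $(R,P)$ at once.

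So fewer than $2\eta n$ rows are heavy. The same holds for columns. Let $Z$ be the union of $Z_0$ with the heavy rows and columns. ∎

The attacker does not know $Z$. The following procedure finds a substitute by the usual rounding for covering problems. Ties are broken by a fixed rule.

---
**Algorithm 1** One round, with input $R\subseteq\bar U\times\bar U'$ and target $\Lambda'$

1. Let $R^+$ be the set of pairs in $\bar U\times\bar U'$ with score at least $3\theta/2$.
2. Give the rows and columns weights $z_u,z'_{u'}\in[0,1]$ of minimum total, subject to the following constraint. In each row and each column, the sum of $(1-z_u-z'_{u'})_+$ over its pairs in $R^+$ is at most $n/(12\Lambda')$.
3. Delete from $R^+$ all rows and columns of weight at least $1/3$. Return what remains.
---

Step 2 is a linear program. When Lemma 4 applies, the indicator of $Z$ is feasible, so the optimum is at most $16\eta n$. At most $48\eta n$ rows and columns are deleted. Each remaining pair contributes more than $1/3$ to its constraints, so the width is at most $n/(4\Lambda')$. The trace is at least $n-(3+8+48)\eta n\ge n/2$. Hence

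$$\text{the output is a }(1/2,\Lambda')\text{-list.} \tag{4}$$

To repeat the round, we must keep the family of possible outputs small. Say that a list is *described by* a rule $Q\subseteq[K]^2$ if it equals $\{(u,u'):(a(u),b(u'))\in Q\}$ for some maps $a,b$ into $[K]$. We call the values of $a$ and $b$ *types*. One type is *blank*: it occurs in no pair of $Q$, and all reserved vertices have it. A given rule describes at most $K^{2n}$ lists.

**Proposition 1.** *There is an absolute constant $C_2$ with the following property. Fix $Q\subseteq[K]^2$, $\beta$ and $\Lambda$ such that*

$$K\ge8/(s\beta),\qquad \Gamma\ge C_2\log K. \tag{5}$$

*Outside an event of probability $O(e^{-n}\log n)$ and the failure of Lemma 1(1), a polynomial-time procedure turns every $(\beta,\Lambda)$-list described by $Q$, given with its types, into a $(1/2,d^2)$-list. The procedure reads only $G_1[\bar U]$ and $G_2[\bar U']$.*

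*Proof.* Put $c_1=1/(2C_1)$, and take $C_2$ large in terms of $c_1$. Let

$$\Lambda'=\min\{e^{c_1\Gamma},d^2\}.$$

Lemma 4 applies with $J=\emptyset$ and $H=2\log K$. If $\Lambda'=d^2$, one round finishes the proof by (4). Otherwise we run the round with rounded scores, as follows.

For non-blank types $k$, define the community degrees

$$f_u(k)=d^{-1/2}\sum_{a(v)=k}(\bar A_u)_v,\qquad g_{u'}(k)=d^{-1/2}\sum_{b(v')=k}(\bar B_{u'})_{v'} .$$

Then $M(u,u')=\sum_{(k,l)\in Q}f_u(k)g_{u'}(l)$.

Discard every vertex that has a community degree larger than $\Gamma$ in absolute value. Each community degree has variance at most 1, and $\Gamma\le\sqrt d$. By Bernstein's inequality, the probability that $u$ is discarded in either graph is at most $8Ke^{-\Gamma^2/3}$. By Lemma 2, fewer than $\eta n$ vertices are discarded, for all type maps at once.

Round the remaining community degrees toward zero, to multiples of $\theta/(4K^2\Gamma)$. This changes each score by at most $\theta/2$. So $R^+$ contains the undiscarded pairs with score at least $2\theta$, and contains only pairs with score at least $\theta$. The proof of (4) goes through, with a further loss of $\eta n$ in the trace.

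Give each surviving vertex its rounded vector as its new type, and give all other vertices the blank type. The output is then described by a rule $Q'$ that depends only on $Q$ and the parameters. Since $1/\theta\le K$, there are at most $(10K^3\Gamma^2)^K$ new types. For large $C_2$, (5) gives

$$K\log(10K^3\Gamma^2)\le e^{\Gamma/C_2}\,\Gamma\le e^{c_1\Gamma/10}=(\Lambda')^{1/10}.$$

So we may take $K'=\lfloor\exp((\Lambda')^{1/10})\rfloor$.

We check (5) for the new parameters $(K',1/2,\Lambda')$. The first condition holds because $K'\ge K^2\ge16/s$. For the second, $s^{-2}\le K^2\le(\Lambda')^{1/10}$, so

$$s^2\Lambda'\ge(\Lambda')^{9/10}\ge C_2\log K'.$$

Also $\Lambda'<d^2$, so $\sqrt{sd/2}\ge C_2d^{1/5}\ge C_2\log K'$ for large $n$.

The argument can therefore be repeated. The sequence of rules and parameters is deterministic. In each round $\Gamma$ at least doubles or reaches $\sqrt{sd/2}$, and in the latter case the next round is the last. So there are $O(\log d)$ rounds. Only the types that actually occur are stored, and there are at most $2n$ of them. ∎

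### 4.3 Spreading Scarce Side Information

Proposition 1 needs $s\beta d$ to be large. When fewer labels are correct, most users have no correctly labeled neighbor, and we first spread the labels through the inner layer.

For a list $R$, let $R^{(j)}$ consist of the pairs $(u,u')\in I\times I'$ for which there is $(w,w')\in R\cap(I\times I')$ with

$$\operatorname{dist}_{G_1[I]}(u,w)\le j,\qquad \operatorname{dist}_{G_2[I']}(u',w')\le j .$$

**Lemma 5.** *There is $c=c(s,\varepsilon)\in(0,1)$ with the following property. Fix graphs satisfying Lemma 1 and a list $R$ with $\operatorname{tr}R\ge m$, where $m\to\infty$. Then $|R^{(j)}|\le(6d)^{2j}|R|$. With high probability over the layers, $\operatorname{tr}R^{(0)}\ge\eta^2m/2$ and*

$$\operatorname{tr}R^{(j)}\ge\frac{\eta^2}2\min\{m(cd)^j,cn\}\quad\text{for all }j\ge0 .$$

*Proof.* The size bound follows from the degree bound.

Let $Y_0$ be a set of $m$ vertices $u$ with $(u,u)\in R$. We construct disjoint sets $Y_0,Y_1,\dots$, and reveal the layers of the vertices of $Y_i$ only after choosing it. Put $X_i=Y_i\cap I\cap I'$. By the Chernoff bound, $|X_i|\ge\eta^2|Y_i|/2$ except with probability $e^{-\eta^2|Y_i|/8}$.

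Stop if $|Y_i|\ge cn$. Otherwise put $t=\lceil\min\{cd|Y_i|,cn\}\rceil$. Apply Lemma 1(2) to a subset of $X_i$ of size $\min\{|X_i|,\lfloor x_*\rfloor\}$. For small $c$, it shows that $X_i$ has at least $3t$ neighbors in $G_\cap$. The sizes of the earlier sets at least double at each step, so at most $2|Y_i|\le2t$ of these neighbors have been used. Let $Y_{i+1}$ consist of $t$ unused ones.

The failure probabilities sum to $o(1)$. Each $u\in X_i$ is joined to $X_0$ by a path of length $i$ in $G_\cap[I\cap I']$. Hence $(u,u)\in R^{(j)}$ for all $j\ge i$. ∎

### 4.4 Percolation Algorithms

We now use the reserved vertices. Fix $\alpha>0$ and put $r=\lceil\alpha ds/2\rceil$. Given a list $R\subseteq\bar U\times\bar U'$, call $(u,u')\in U\times U'$ a *candidate* if $R$ contains a matching of $r$ pairs $(v,v')$ with $uv\in E(G_1)$ and $u'v'\in E(G_2)$. This can be decided by bipartite matching.

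**Lemma 6.** *Let $\mathcal L$ be a family of at most $n^{3n}$ lists in $\bar U\times\bar U'$, depending on the graphs only through $G_1[\bar U]$ and $G_2[\bar U']$. With high probability, the following holds for every $R\in\mathcal L$ with trace at least $\alpha n$ and width at most $n/d^2$. Every maximal matching of candidates contains at least $\eta^2n/4$ true pairs.*

*Proof.* Let $\delta=\eta^2/12$. For a fixed set $S\subseteq\bar U\cap\bar U'$ with $|S|\ge\alpha n$, a vertex $w\in W$ has fewer than $r$ neighbors in $S$ in $G_\cap$ with probability at most $e^{-\alpha ds/8}$. Apply Lemma 2 to all such sets $S$. It follows that $(w,w)$ is a candidate for all but $\delta n$ vertices $w\in W$.

We claim that there is no matching of $\delta n$ false candidates that each have an endpoint in $W$. Given such a matching, by symmetry we may assume that at least half of its pairs $(u,u')$ have $u'\in W$. Say that two pairs conflict if the first coordinate of one is the second coordinate of the other. Each pair conflicts with at most two others. So we can select $j=\lceil\delta n/6\rceil$ pairs $(u_i,u_i')$ with $u_i'\in W$ and all $2j$ vertices distinct.

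Fix such pairs. Condition on $G_1[\bar U]$, on $G_2[\bar U']$, and on the $G_1$-edges between the $u_i$ and $\bar U$. None of the revealed vertex pairs contains any $u_i'$, because $u_i'\in U\cap U'$. So the $G_2$-edges between the $u_i'$ and $\bar U'$ are still independent, each present with probability $q$.

Fix $R\in\mathcal L$ of width at most $n/d^2$. If $u_i$ has at most $5d$ neighbors in $\bar U$, they have at most $5n/d$ partners in $R$. For $(u_i,u_i')$ to be a candidate, $u_i'$ must be adjacent to $r$ of these partners. This has probability at most

$$5^r/r!\le(5e/r)^r=n^{-\omega(1)},$$

independently over $i$. A union bound over $n^{3n}$ lists and $n^{2j}$ choices of pairs, together with Lemma 1(1), proves the claim.

Finally, a true candidate missing from a maximal matching is blocked by a matched false candidate with an endpoint in $W$. Each such pair blocks at most two. So the matching has at least $|W|-3\delta n\ge\eta^2n/4$ true pairs. ∎

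The last step combines the $k$-core argument of [5] with the percolation of [25]. The *support* of $(u,u')$ in a partial matching $\tau$ is the number of pairs $(v,v')\in\tau$ with $uv\in E(G_1)$ and $u'v'\in E(G_2)$.

To *complete* $\tau$, first delete pairs of support less than 20, one at a time, until none is left. Then add pairs of unmatched vertices with support at least 20, one at a time, for as long as possible.

**Lemma 7.** *Fix $\alpha'>0$. With high probability, the completion of every partial matching contains only true pairs. Moreover, the completion equals $\pi$ whenever the partial matching contains $\alpha'n$ true pairs.*

*Proof.* We first show that no partial matching has $j\ge1$ false pairs that all have support at least 20.

Fix the false pairs, in at most $n^{2j}$ ways. Let $\tau^*$ consist of them and all true pairs disjoint from them. Any partial matching with exactly these false pairs is contained in $\tau^*$. Consider the indicators $A_eB_{\tau^*(e)}$, where $e$ ranges over the vertex pairs in the domain of $\tau^*$ that contain a falsely matched vertex. There are at most $jn$ of them, and at least $10j$ would have to equal one.

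At most $j/2$ of these pairs satisfy $\tau^*(e)=e$. Each other indicator has mean $q^2$ and shares a vertex pair with at most two others. So the other indicators split into three independent families, one of which must contain $3j$ ones. By (2), this has probability at most

$$3\,\frac{(jnq^2)^{3j}}{(3j)!}\le3(nq^2)^{3j}\le3n^{-12j/5}.$$

Multiplying by $n^{2j}$ and summing over $j$ gives $o(1)$. Thus the deletions remove every false pair, and no false pair is ever added.

Now suppose that we start with $\alpha'n$ true pairs. The set $X$ of deleted true pairs spans at most $20|X|$ edges of $G_\cap$. By Lemma 1(3) with $\alpha=\alpha'/2$, we have $|X|<\alpha'n/2$.

Let $F$ be the set left unmatched at the end. Then $|F|\le(1-\alpha'/2)n$, and each vertex of $F$ has fewer than 20 neighbors outside $F$ in $G_\cap$. By Lemma 1(2) and (3), $F$ is empty. ∎

### 4.5 The Complete Algorithm

For a trial value of $m$, put

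$$\beta=m/n,\qquad \Lambda_0=Cs^{-2}\log(2/s)\,\beta^{-\varepsilon},$$

so that (1) reads $N\le m^2/\Lambda_0$.

We first reduce the number of labels. The *size* of a label is the number of vertices that carry it, in the two graphs together. Let $t=m^2/(n\Lambda_0)$. Greedily *merge* the labels of size less than $t$ into groups of size in $[t,2t)$, with at most one smaller group left over.

At most $2n/t+1=2\Lambda_0/\beta^2+1$ labels remain. The merged groups contain at most $tn$ pairs. Let $R$ be the list of pairs with equal merged labels. For the correct value of $m$, condition (1) gives

$$\operatorname{tr}R\ge m,\qquad |R|\le2m^2/\Lambda_0. \tag{6}$$

Below, $c$ is the constant of Lemma 5, and pruning uses the bounds given by (6) and that lemma.

---
**Algorithm 2** Matching from arbitrary side information

Draw the layers. For $m=1,\dots,n$:

1. Merge the labels and form $R$.
2. Build a list according to the value of $\beta$.
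   - (a) If $\beta\ge d^{-1/2}$, prune $R^{(0)}$ and apply the procedure of Proposition 1.
   - (b) If $d^{-5/\varepsilon}<\beta<d^{-1/2}$, take the least $j\ge0$ with $\beta(cd)^j\ge d^{-1+\varepsilon/8}$. Prune $R^{(j)}$ and run Algorithm 1 with target $d^2$.
   - (c) If $\beta\le d^{-5/\varepsilon}$, take the least $j$ with $\beta(cd)^j\ge1$, and prune $R^{(j)}$.
3. With $\alpha=\eta^2c/4$, find a maximal matching of candidates for this list, and complete it.
4. If every vertex is matched, return the result.
---

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is $C=C(\varepsilon)$ with the following property. Fix $s\in(0,1]$ and assume (2). Let the side information be chosen in any way allowed in Section 3.2. Then Algorithm 2 runs in polynomial time, and*

$$P\big(\text{(1) holds and Algorithm 2 does not return }\pi\big)\to0 .$$

*Proof.* Every step takes polynomial time. By Lemma 7, no trial value of $m$ returns a wrong matching. So it suffices to analyze the correct value.

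Since $N\ge m$, condition (1) gives $m\ge(n/m)^\varepsilon$. Hence $m\ge n^{\varepsilon/(1+\varepsilon)}$. The side information is independent of the layers, so Lemma 5 applies. The exceptional events of Lemma 4 and Proposition 1 are exponentially unlikely, so we may exclude them for all $n$ trial values at once.

We show that Step 2 produces a list of trace at least $\alpha n$ and width at most $n/d^2$.

*Case (a).* By (3), (6) and Lemma 5, the pruned list is a $(\beta_1,\Lambda_1)$-list with

$$\beta_1=\eta^2\beta/4,\qquad \Lambda_1=\eta^4\Lambda_0/64 .$$

It is described by the equality rule on the non-blank types, where we may take $K=\lceil32\Lambda_0/(\eta^2s\beta^2)\rceil\ge8/(s\beta_1)$. We have

$$\log K\le O(1)+\log C+4\log(2/s)+3\log(1/\beta),$$

$$s^2\Lambda_1\ge\frac{\eta^4C}{64}\log(2/s)\big(1+\varepsilon\log(1/\beta)\big).$$

Thus $s^2\Lambda_1\ge C_2\log K$ when $C$ is large in terms of $\varepsilon$ alone. Also $\sqrt{s\beta_1d}=\Omega(d^{1/4})$, whereas $\log K=O(\log d)$. So (5) holds, and Proposition 1 gives a $(1/2,d^2)$-list.

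*Cases (b) and (c).* The pruned list is now a $(\beta_1,\Lambda_1)$-list with

$$\beta_1=\frac{\eta^2}4\min\{\beta(cd)^j,c\},\qquad \Lambda_1=\frac{\eta^4\Lambda_0}{64}\Big(\frac c6\Big)^{2j}\min\Big\{1,\frac c{\beta(cd)^j}\Big\}^2 .$$

Since $\beta<d^{-1/2}$, we have $j=O(\log(1/\beta)/\log d)$. As $d\to\infty$, this gives $(\eta^4/64)(c/6)^{2j}\ge\beta^{\varepsilon/8}$. Therefore

$$\Lambda_1\ge\beta^{-7\varepsilon/8}\min\Big\{1,\frac c{\beta(cd)^j}\Big\}^2 .$$

In case (c), minimality of $j$ gives $\beta(cd)^j\le cd$. So $\beta_1=\alpha$ and $\Lambda_1\ge d^{35/8-2}\ge d^2$, as required.

In case (b), $\beta(cd)^j\le cd^{\varepsilon/8}$. So $\Lambda_1\ge d^{7\varepsilon/16-\varepsilon/4}=d^{3\varepsilon/16}$ and $\beta_1d\ge\eta^2d^{\varepsilon/8}/4$. Hence $\Gamma\ge d^{\varepsilon/20}$.

In this case the pruned list is determined by the merged labels and the edges inside $J=I\cup I'$. There are at most $(2\Lambda_0/\beta^2+2)^{2n}=e^{O(n\log d)}$ merged labelings. So Lemma 4 applies, with $H=O(\log d)$ and $\Lambda'=d^2$, to those resulting lists that are $(\beta_1,\Lambda_1)$-lists. By (4), the round gives a $(1/2,d^2)$-list.

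*The last steps.* For fixed layers, the output of Step 2 is a function of $a$, $b$, $m$, $G_1[\bar U]$ and $G_2[\bar U']$. As $(a,b,m)$ varies, it ranges over at most $n(n+1)^{2n}\le n^{3n}$ lists. Lemma 6 therefore gives a matching with $\eta^2n/4$ true pairs, and Lemma 7 completes it to $\pi$. ∎

The labels in the two graphs need not agree literally. For bounded alphabets, any sufficiently selective relation between them will do.

**Theorem 2.** *There is an absolute constant $C'$ with the following property. Fix $s$, $\beta\in(0,1]$ and $K$, and assume (2). Let each vertex of each graph carry an attribute in $[K]$, chosen in any way allowed in Section 3.2. Suppose that, for some $Q\subseteq[K]^2$, the pairs whose attributes lie in $Q$ number $N$ and include $m\ge\beta n$ true pairs, where*

$$m^2/N\ge C's^{-2}\log\big(2K/(s\beta)\big).$$

*Then a polynomial-time algorithm that is not told $Q$ recovers $\pi$ with high probability.*

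*Proof.* Try every $Q$ and $m$, and let $\Lambda_0$ be the right-hand side above. Restrict the list to $I\times I'$ and prune it, giving deleted vertices a new blank type. By (3) and Lemma 5, the result is an $(\eta^2m/(4n),\eta^4\Lambda_0/32)$-list.

Pad the number of types to $O(K/(s\beta))$, so that the first condition in (5) holds. The second holds for large $C'$ and $n$. Now apply Proposition 1 and Lemmas 6 and 7, as in the proof of Theorem 1. ∎

## 5 Consequences and Limits

### 5.1 Effect of the Source of the Side Information

For two labelings with classes of size at most $n/K$, we have $N\le n^2/K$. For an imperfect matching, $N\le n$. For correct seeds, $N=m$. Substituting in (1) gives the table of Section 1. More generally, any $N$ seeds of which $\sqrt N\,n^{\varepsilon}$ are correct will do.

In particular, the theorem covers labels found by any community detection method on the parent graph, provided that no class is too large. Because the side information may be computed from the observed graphs, it also lets weak algorithms be strengthened.

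**Corollary 1.** *Fix $s$ and assume (2). Suppose that a polynomial-time algorithm, given only $G_1$ and $G_2$, outputs one of the following with probability $\xi$:*

1. *a matching with at least $n^{1/2+\varepsilon}$ true pairs;*
2. *two labelings with classes of size at most $n/K$ that agree on $\beta n$ users, where $\beta^{2+\varepsilon}K\ge Cs^{-2}\log(2/s)$.*

*Then some polynomial-time algorithm outputs $\pi$ with probability at least $\xi-o(1)$, for the same $n$, $p$ and $s$.*

*Proof.* Use the output as side information in Theorem 1. ∎

So if exact recovery is computationally hard below Otter's threshold, as conjectured for sparse graphs, then it is also hard to match an $n^{-1/2+\varepsilon}$ fraction of the users.

### 5.2 Effect of the Sampling Parameter

We prove no lower bound against general algorithms. We can show that local tests need strength of order $s^{-2}$, even for independent labels. The argument is a labeled version of the computation of Ganassali, Massoulié and Semerjian [12].

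Consider Poisson$(d)$ Galton–Watson trees of depth $h$ with independent uniform labels in $[K]$. In a *correlated* pair, the second root copies the label of the first with probability $\beta$, and otherwise has an independent label. The roots have Poisson$(ds)$ correlated pairs of subtrees. Each root also has Poisson$(d(1-s))$ independent subtrees. The trees are observed up to isomorphism.

**Proposition 2.** *Let $\lambda=1+\beta^2(K-1)$, and suppose $s^2\lambda\le(1-s^2)/e$. For all $d$ and $h$, a test that accepts a correlated pair with probability $\xi$ accepts an independent pair with probability at least $\xi^2/(e\lambda)$.*

*Proof.* Let $\mu$ be the law of one tree of depth $h$, and let $T$ be the conditional expectation operator of a correlated pair. Write $\sigma_i\le1$ for its singular values. The second moment of the likelihood ratio under independence is $Z_h=\sum\sigma_i^2$, and $Z_0=\lambda$.

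At depth $h+1$, let $X,X'$ be the two Poisson processes of subtrees. For finitely supported $f$, put $e_f(X)=e^{-d\mu(f)}\prod_{t\in X}(1+f(t))$. The Poisson generating functional gives

$$\mathbb E\,e_f(X)e_g(X)=e^{d\langle f,g\rangle_\mu},\qquad \mathbb E\,e_f(X)e_g(X')=e^{d\langle f,sTg\rangle_\mu}.$$

The Fock space isometry [15, Chapter 18] identifies square-integrable functions of $X$ with sequences of symmetric tensors over $L^2(d\mu)$, and sends $e_f$ to $(f^{\otimes k}/\sqrt{k!})_k$. So the conditional expectation operator of $(X,X')$ acts as $(sT)^{\otimes k}$ on symmetric $k$-tensors. Its singular values are the products of the $s\sigma_i$ over finite multisets. Including the root labels,

$$Z_{h+1}=\lambda\prod_i(1-s^2\sigma_i^2)^{-1}\le\lambda\exp\Big(\frac{s^2Z_h}{1-s^2}\Big).$$

By induction, $Z_h\le e\lambda$. The claim follows from the Cauchy–Schwarz inequality. ∎

For small $s$, a test in this model with constant power and vanishing false alarm probability therefore needs $\beta^2K=\Omega(s^{-2})$. Theorem 1 reaches this scale, up to the factor $\log(2/s)\beta^{-\varepsilon}$, against adversarial labels.

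## 6 Conclusions

For sparse correlated Erdős–Rényi graphs with constant sampling probability, we have given a sufficient condition on side information that makes no reference to its origin. It involves only the number of suggested pairs and the number of true ones. It covers community labels, seeds and imperfect matchings together, down to the exact recovery threshold of the problem without side information.

There are two implications for privacy in this model. A publisher who releases a balanced partition with enough classes cannot protect the users by choosing it cleverly, if the attacker knows the same partition in the auxiliary graph. Also, an attack that is wrong about almost every user should not be counted as harmless, since $n^{1/2+\varepsilon}$ correct pairs expose everyone.

Several questions remain. We do not know whether the factor $\log(2/s)$ is a real cost of adversarial labels or only a cost of the union bound. Our parent graph is homogeneous, so block models with unequal edge probabilities would need a different centering of the scores. Finally, we have not optimized the constants, which are too large to explain the behavior of algorithms on networks of practical size.
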